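# A SHORT PROOF OF FINITE CONVERGENCE FOR A METHOD OF FINDING A STRICTLY FEASIBLE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Wei's theorem that his algorithm, with suitable step lengths, finds a strictly feasible solution of a feasible, nondegenerate system $Ax=b$, $x\ge0$ of full row rank in finitely many iterations. One inequality proves termination for an explicit family of step lengths, and a brief second argument covers every choice that drives the residual to zero. Examples show that the step lengths cannot be arbitrary and that Wei's condition for infeasibility is not necessary. We repair that condition for steps whose fractions of the distance to the boundary are at most $2/3$ and have a divergent sum.

## §1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$, and let $b\in R^m$. We seek a *strictly feasible solution* of

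$$Ax=b,\qquad x\ge 0, \tag{1.1}$$

that is, a solution with $x>0$.

Feasible interior point methods need such a vector in order to start. Wei [11] proposed an iteration for computing one. His main result [11, Theorem 3.1] is that, with suitable step lengths, the iteration is finite whenever (1.1) is feasible and nondegenerate. The iteration is Dikin's affine scaling method [2] applied to

$$\min\{t:\ Ax+t(b-Ax^{(0)})=b,\ x\ge0,\ t\ge 0\}, \tag{1.2}$$

and Wei's proof relies on the convergence of that method to the optimal value.

This convergence is the real difficulty. Dikin's proof (see [10]) and Zorkaltsev's analysis of the feasibility phase [13] require (1.2) to be nondegenerate, which does not follow from the nondegeneracy of (1.1). For degenerate programs, Tseng and Luo [7] treated sufficiently short steps by averaging dual estimates, and Tsuchiya [8] introduced a local analysis based on Karmarkar's method. Tsuchiya and Muramatsu [9] allowed steps of up to $2/3$ of the distance to the boundary, and their proof was simplified in [4] and [6]. These works concern general linear programs and prove more than is needed here. They first show that the iterates converge and then study dual estimates near the limit.

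Our proof of Wei's theorem needs no auxiliary program, no convergence of the iterates, no uniform bound on scaled projections and no duality. It follows the Bregman distance of the logarithmic barrier between the iterate and a fixed strictly feasible solution. Such distances are known Lyapunov functions for the continuous trajectories; see Alvarez, Bolte and Brahic [1]. We observe that a discrete step of scaled length $\gamma$ gains at least $\gamma$ as long as the algorithm has not stopped, and incurs a *relative* error of at most $4\gamma^2$. A standard summation, as in Robbins and Siegmund [5], finishes the proof.

Section 2 states the algorithm and gives two examples that delimit what can be proved. Section 3 proves Wei's theorem and, by a separate argument, a corrected form of his infeasibility criterion.

## §2. Feasibility and Algorithm

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, and $A_B$ for the matrix of columns of $A$ indexed by $B$. Problem (1.1) is *nondegenerate* if each basic feasible solution has $m$ positive components. The support of any feasible solution contains the support of a basic one. Under nondegeneracy, therefore, $A_B$ has rank $m$ whenever some feasible solution is supported in $B$.

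Call $y\in R^m$ a *certificate* if $A^Ty\le0$ and $b^Ty>0$. We use only the trivial half of the Farkas lemma.

**Lemma 2.1.** *If a certificate exists, then (1.1) is infeasible.*

*Proof.* A feasible $x$ would give $b^Ty=x^TA^Ty\le0$. ∎

The next statement is [11, Theorem 2.2], where it is deduced from the convergence of the algorithm. We prove it directly.

**Theorem 2.2.** *If (1.1) is feasible and nondegenerate, it has a strictly feasible solution.*

*Proof.* Let $\bar x$ be feasible, with support $B$. Since $A_B$ has rank $m$, there is an $h$ supported in $B$ with $Ah=Ae$. Then $\bar x+\varepsilon(e-h)$ is strictly feasible for small $\varepsilon>0$. ∎

**Algorithm A** (Wei [11]). Start from any $x^{(0)}>0$, with $k=0$.

(1) Put $D_k=\mathrm{diag}(x^{(k)})$ and $r^{(k)}=b-Ax^{(k)}$.

(2) Compute
$$y^{(k)}=(AD_k^2A^T)^{-1}r^{(k)},\qquad p^{(k)}=D_kA^Ty^{(k)}.$$
If $p^{(k)}\le0$ and $b^Ty^{(k)}>0$, report infeasibility and stop.

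(3) Put $P_k=\min_ip_i^{(k)}$. If $P_k>-1$, output $x^{(k)}+D_kp^{(k)}$ and stop.

(4) Choose a suitable $\alpha_k\in(0,1)$ for which
$$x^{(k+1)}=x^{(k)}+\alpha_kD_kp^{(k)}>0.$$
Increase $k$ by one and go to step (1).

The report in step (2) is correct by Lemma 2.1. Since $AD_kp^{(k)}=r^{(k)}$, the output of step (3) is strictly feasible, and

$$r^{(k)}=t_kr^{(0)},\qquad t_k=\prod_{l<k}(1-\alpha_l). \tag{2.1}$$

The test in step (3) shows that

$$\|p^{(k)}\|\ge|P_k|\ge1\quad\text{whenever step (4) is reached.} \tag{2.2}$$

Finally, if $Ah=r^{(k)}$, the formula in step (2) says that $p^{(k)}$ is the orthogonal projection of $D_k^{-1}h$ onto the range of $D_kA^T$. Hence

$$(D_k^{-1}h)^Tp^{(k)}=\|p^{(k)}\|^2,\qquad \|p^{(k)}\|\le\|D_k^{-1}h\|. \tag{2.3}$$

The word "suitable" is not defined in [11]. Some restriction is needed, as the following example shows. It borrows the idea of a symmetric, self-similar orbit from Mascarenhas [3].

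**Example 2.3.** Let $\sigma$ exchange coordinates 1 and 2, and also coordinates 3 and 4, of $R^4$. Put $x^{(0)}=(1,20,1,5)^T$, $\rho=8500/159917$, and

$$w=D_0^{-2}(\rho\sigma x^{(0)}-x^{(0)})=\Big(20\rho-1,\ \frac{\rho-20}{400},\ 5\rho-1,\ \frac{\rho-5}{25}\Big)^T .$$

Thus $w\approx(0.063,-0.050,-0.734,-0.198)^T$. The value of $\rho$ gives $w^Tx^{(0)}=w^T\sigma x^{(0)}=-c$, where $c=4-101\rho/4>0$.

Let $A$ have rows $w^T$ and $(\sigma w)^T$, and let $b=(1,1)^T$. The rank is 2. The problem is feasible because $w_1+w_2>0$, and nondegenerate because no column is parallel to $b$.

The points $x^{(k)}=\rho^k\sigma^kx^{(0)}$ satisfy $Ax^{(k)}=-c\rho^kb$, so

$$A(x^{(k+1)}-x^{(k)})=\alpha_kr^{(k)},\qquad \alpha_k=\frac{(1-\rho)c\rho^k}{1+c\rho^k}.$$

Moreover, $D_k^{-2}(x^{(k+1)}-x^{(k)})=\rho^{-k}\sigma^kw$ lies in the range of $A^T$. These two facts give $x^{(k+1)}-x^{(k)}=\alpha_kD_kp^{(k)}$. Consequently $-\alpha_kP_k=1-\rho/20>\alpha_k$, and $P_k<-1$.

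Thus Algorithm A never stops if every step covers the fixed fraction $1-\rho/20\approx0.997$ of the distance to the boundary. The iterates tend to $x=0$, which corresponds to a degenerate point of (1.2).

Theorem 3.2 of [11] asserts that the test in step (2) is eventually met for every infeasible problem. No choice of step lengths makes this true.

**Example 2.4.** Let
$$A=\begin{pmatrix}1&0&1\\0&1&0\end{pmatrix},\qquad b=\begin{pmatrix}-1\\2\end{pmatrix},\qquad x^{(0)}=e.$$
The problem is infeasible. The second row of $AD_kp^{(k)}=t_kr^{(0)}$ reads $x_2^{(k)}p_2^{(k)}=t_k>0$, so $p^{(k)}\le0$ never holds.

We repair the test by a projection, in the spirit of the finite termination procedure of Ye [12].

**Algorithm A′** is Algorithm A with the test in step (2) replaced by the following one. Order the indices by decreasing $x_i^{(k)}$, breaking ties arbitrarily. For $j=0,\dots,n-1$, let $J$ consist of the first $j$ indices, and project $y^{(k)}$ orthogonally onto $\{y:A_J^Ty=0\}$. If one of these projections is a certificate, report infeasibility and stop.

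The case $j=0$ is Wei's test. By Lemma 2.1, the two algorithms have the same runs on feasible problems.

## §3. Finite Convergence

Throughout this section $A$ has rank $m$ and $x^{(0)}>0$ is arbitrary. The first result is Wei's theorem.

**Theorem 3.1.** *Let (1.1) be feasible and nondegenerate.*

(i) *Algorithm A outputs a strictly feasible solution after finitely many iterations if*

$$\alpha_k=\frac{\gamma_k}{\|p^{(k)}\|},\qquad 0<\gamma_k\le\frac12,\quad \sum_k\gamma_k=\infty,\quad\sum_k\gamma_k^2<\infty. \tag{3.1}$$

(ii) *However the step lengths are chosen, Algorithm A has no infinite run with $t_k\to0$.*

For example, one may take $\gamma_k=1/(k+2)$. Wei's argument requires $t_k\to0$, so part (ii) covers every step rule to which it could apply. Part (i) shows that suitable rules exist.

The second result treats long steps and infeasibility. It does not assume nondegeneracy.

**Theorem 3.2.** *Let the step lengths be*

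$$\alpha_k=\frac{\lambda_k}{|P_k|},\qquad 0<\lambda_k\le\frac23,\quad\sum_k\lambda_k=\infty. \tag{3.2}$$

(i) *If (1.1) has a strictly feasible solution, Algorithm A outputs one after finitely many iterations.*

(ii) *Problem (1.1) is infeasible if and only if Algorithm A′ stops in step (2).*

By (2.2), both rules give $\alpha_k\in(0,1)$ and $x^{(k+1)}>0$. We need three lemmas. Only the first is used for Theorem 3.1.

**Lemma 3.3.** *Let $z$ be strictly feasible, and for $x>0$ put*

$$\Phi(x)=\sum_{i=1}^n\Big(\frac{z_i}{x_i}-\log\frac{z_i}{x_i}\Big).$$

*Then $\Phi>0$. If step (4) uses $\alpha_k=\gamma/\|p^{(k)}\|$ with $0<\gamma\le1/2$, then*

$$\Phi(x^{(k+1)})\le(1+4\gamma^2)\,\Phi(x^{(k)})-\gamma. \tag{3.3}$$

*Proof.* Since $\log\xi\le\xi/2$ for $\xi>0$, we have $\Phi(x)\ge\frac12\sum_i z_i/x_i>0$.

Put $s=D_k^{-1}z$ and $u=\alpha_kp^{(k)}$. From (2.3) with $h=z-x^{(k)}$, and from (2.2),

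$$(s-e)^Tu=\alpha_k\|p^{(k)}\|^2=\gamma\|p^{(k)}\|\ge\gamma .$$

The step replaces $s_i$ by $s_i/(1+u_i)$. As $|u_i|\le\gamma\le1/2$, we have $1/(1+u_i)\le1-u_i+2\gamma^2$ and $\log(1+u_i)\le u_i$. Therefore

$$\Phi(x^{(k+1)})-\Phi(x^{(k)})\le-(s-e)^Tu+2\gamma^2\sum_is_i\le-\gamma+4\gamma^2\Phi(x^{(k)}).\qquad∎$$

For an infinite run, write $t^*=\lim t_k\in[0,1)$ and $g_k=t_k-t^*>0$. The next lemma is known. The boundedness behind it goes back to Dikin (see [10]), and convergence of the iterates is proved in [7]. We include a proof for completeness.

**Lemma 3.4.** *In any infinite run, $x^{(k)}$ converges to a point $x^*\ge0$, and for some constant $C$,*

$$Ax^*=(1-t^*)b+t^*Ax^{(0)},\qquad\|x^{(k)}-x^*\|\le Cg_k,\qquad \|D_kp^{(k)}\|\le Ct_k. \tag{3.4}$$

*Proof.* By (2.1) and (2.3), the vector $d^{(k)}=D_kp^{(k)}/t_k$ minimizes $\|D_k^{-1}d\|$ subject to $Ad=r^{(0)}$.

Suppose these vectors are unbounded. Along a subsequence, $\|d^{(k)}\|\to\infty$ and $d^{(k)}/\|d^{(k)}\|\to h\ne0$, where $Ah=0$. Whenever $h_i\neq0$, we have $d_i^{(k)}/h_i\to+\infty$, so eventually $|d_i^{(k)}-h_i|<|d_i^{(k)}|$. Then $d^{(k)}-h$ contradicts the minimality of $d^{(k)}$.

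Hence $\|d^{(k)}\|\le C$ for some $C$. The assertions now follow from $x^{(k+1)}-x^{(k)}=(t_k-t_{k+1})d^{(k)}$ and (2.1). ∎

The last lemma is a condensed form, for the present problem, of the local potential argument of [8], [9] and [4]. The potential $F_k$ and the constant $2/3$ come from those papers.

**Lemma 3.5.** *Consider an infinite run with step lengths (3.2). Let $N=\{i:x_i^*=0\}$, let $B$ be its complement, and let $\Pi$ be the orthogonal projector onto $\{y:A_B^Ty=0\}$. Then $N\ne\emptyset$, and $A_N^T\Pi y^{(k)}<0$ for infinitely many $k$.*

*Proof.* If $x^*>0$, then (3.4) gives $\|p^{(k)}\|\le C't_k$ for some $C'$. Hence $\lambda_k\le C'\alpha_kt_k=C'(t_k-t_{k+1})$, contrary to $\sum\lambda_k=\infty$. So $N\neq\emptyset$.

Suppressing the index $k$, put

$$a=D_k^{-1}(x^{(k)}-x^*),\qquad q=-\frac{g_k}{t_k}\,p^{(k)},\qquad v=a-q.$$

Here $a_i=1$ for $i\in N$, and $a_i\to0$ for $i\in B$. Since $A(x^*-x^{(k)})=(g_k/t_k)r^{(k)}$, the vector $q$ is the orthogonal projection of $a$ onto the range of $D_kA^T$. Thus $q$ is bounded and $v^T(a-v)=0$. It follows that

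$$\sum_{i\in N}(v_i-v_i^2)=\sum_{i\in B}(v_i^2-a_iv_i)\ge-\varepsilon_k,\qquad\varepsilon_k=\frac14\sum_{i\in B}a_i^2\to0. \tag{3.5}$$

Let $\theta_k=g_k/g_{k+1}-1=\alpha_kt_k/g_{k+1}$ and $\tau_k=\min(\theta_k,2)$. Since $g_k\to0$, the product $\prod(1+\theta_k)$ diverges, and so $\sum\tau_k=\infty$. For $i\in N$, using $\lambda_k\le 2/3$,

$$\frac{x_i^{(k+1)}/g_{k+1}}{x_i^{(k)}/g_k}=(1+\theta_k)(1+\alpha_kp_i^{(k)})=1+\theta_kv_i\ge\frac{1+\theta_k}{3}. \tag{3.6}$$

We claim that, for $i\in N$,

$$\log(1+\theta_kv_i)\ge\tau_k(v_i-v_i^2), \tag{3.7}$$

with a surplus of at least $\tau_k/12$ if $v_i\ge1/2$.

- If $v_i\ge0$, the left side is at least $\log(1+\tau_kv_i)\ge\tau_kv_i-\tau_k^2v_i^2/2$, and $\tau_k\le2$ gives (3.7).
- If $v_i<0$, then (3.6) forces $\theta_k<2$, so $\tau_k=\theta_k$ and $1+\theta_kv_i\ge\theta_k/2$. Now apply $\log(1+\xi)\ge\xi-\xi^2/(2(1+\xi))$, valid for $-1<\xi\le0$, with $\xi=\theta_kv_i$.
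- If $v_i\ge1/2$, the left side is at least $\log(1+\tau_k/2)\ge(\tau_k/2)\log2\ge\tau_k/3$, while the right side is at most $\tau_k/4$.

By (3.4), the numbers $F_k=\sum_{i\in N}\log(x_i^{(k)}/g_k)$ are bounded above. If $\max_{i\in N}v_i\ge1/2$ for all large $k$, then (3.5)–(3.7) give $F_{k+1}-F_k\ge\tau_k(1/12-\varepsilon_k)$, so $F_k\to\infty$. This is impossible. Hence there is an infinite set $K$ of iterations at which $q_i=1-v_i>1/2$ for all $i\in N$.

Put $\bar y=(g_k/t_k)y^{(k)}$, so that $A^T\bar y=-D_k^{-1}q$. Along $K$, every component of $A_N^T\bar y$ tends to $-\infty$, while $A_B^T\bar y$ stays bounded. The vector $\bar y-\Pi\bar y$ is a fixed linear function of $A_B^T\bar y$, so it is bounded too. Therefore $A_N^T\Pi\bar y<0$ for all large $k\in K$. ∎

**Proof of Theorem 3.1.** (i) By Lemma 2.1, the algorithm can stop only in step (3). Suppose that it never stops. Take $z$ from Theorem 2.2, and put $Q_k=\prod_{l<k}(1+4\gamma_l^2)$. These products increase to a finite limit $Q$. By (3.3),

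$$\frac{\gamma_k}{Q}\le\frac{\Phi(x^{(k)})}{Q_k}-\frac{\Phi(x^{(k+1)})}{Q_{k+1}}.$$

Summing and using $\Phi>0$, we get $\sum_k\gamma_k\le Q\,\Phi(x^{(0)})$. This contradicts (3.1).

(ii) Suppose that an infinite run has $t_k\to0$. Pass to a subsequence on which each $x_i^{(k)}$ has a limit in $[0,\infty]$, and let $B$ be the set of indices whose limit is not zero. Then $A_Bx_B^{(k)}\to b$. A finitely generated cone is closed, so some feasible solution is supported in $B$. By nondegeneracy, $r^{(0)}=Ah$ for some $h$ supported in $B$. Now (2.1) and (2.3) give

$$\|p^{(k)}\|\le t_k\|D_k^{-1}h\|\to0$$

along the subsequence. This contradicts (2.2). ∎

**Proof of Theorem 3.2.** Suppose that a run of either algorithm is infinite. By Lemma 3.5, for infinitely many $k$ the vector $y=\Pi y^{(k)}$ satisfies $A_B^Ty=0$ and $A_N^Ty<0$, with $N\neq\emptyset$. Thus $y^TAx^*=0$, and $y^TAx<0$ for every $x>0$. By (3.4),

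$$(1-t^*)\,b^Ty=-t^*\,y^TAx^{(0)}\ge0, \tag{3.8}$$

and the inequality is strict if $t^*>0$.

(i) A strictly feasible $z$ gives $b^Ty=y^TAz<0$, contrary to (3.8). The run is therefore finite, and by Lemma 2.1 it ends in step (3).

(ii) Let (1.1) be infeasible. In an infinite run $t^*>0$, since otherwise $x^*$ would be feasible. By (3.8), $\Pi y^{(k)}$ is a certificate for infinitely many $k$. For large $k$, the set $B$ indexes the $|B|\le n-1$ largest components of $x^{(k)}$, so Algorithm A′ examines this vector and stops, a contradiction. The run is therefore finite, and it cannot end in step (3). The converse is Lemma 2.1. ∎

The proof of Theorem 3.2 uses neither duality nor the closedness of finitely generated cones. With the modified test and the step lengths (3.2), the iteration therefore gives the constructive proof of the Farkas lemma, for matrices of full row rank, that was proposed in [11].
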